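# The price of partial smoothing for continuous monotone metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially smoothed information measures keep a marginal fixed during smoothing. Anshu, Berta, Jain and Tomamichel defined them for any metric that contracts under trace non-increasing operations, and related them to the globally smoothed measures for two particular metrics. We determine the price of fixing marginals for every continuous metric of this kind, in finite dimensions. For the max-information, a ball of radius $\varepsilon$ must be enlarged to a radius $r(\varepsilon)$ that depends only on the metric. Up to an arbitrarily small slack in both radii, this suffices for any number of disjoint marginals, with a dimension-independent additive term. Any smaller radius leaves an unbounded gap. We prove that $\varepsilon<r(\varepsilon)\le2\varepsilon$ for every valid $\varepsilon>0$. Thus no continuous metric on quantum states reproduces the lossless equivalence known for classical distributions. Examples show that the factor two cannot be lowered in general and that continuity cannot be dropped. We also find the corresponding radius for the conditional min-entropy, where the Bures distance turns out to be lossless.

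## I. Introduction

Many one-shot protocols leave some system untouched, and the smoothing that describes them should do the same. This observation led Anshu, Berta, Jain and Tomamichel [1] to the partially smoothed max-information and min-entropy. Their definitions allow any monotone metric, but their comparison with ordinary, global smoothing covers two cases. For classical distributions in trace distance, the smoothing parameter is essentially unchanged [1, Thm. 1] (see also [2]). For quantum states in purified distance, it grows from $\varepsilon$ to $2\varepsilon+\delta$ [1, Thms. 2 and 3].

Abdelhadi and Renes [2] showed that some loss is unavoidable in purified distance. Later work on these measures, such as the strong converse exponents of [3, 4], also concerns the trace and purified distances. Meanwhile, other notions of closeness have proved useful in one-shot theory [5, 6]. One may therefore hope that a better metric removes the loss, or worry that another metric destroys the equivalence. To our knowledge neither question has been answered.

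For continuous monotone metrics we obtain the following.

- We give a formula for the radius that partial smoothing requires, with an achievability bound and a converse (Theorems 1 and 2). They match wherever the formula is right-continuous in $\varepsilon$. For the max-information, the radius does not depend on how many disjoint marginals are fixed.
- We show that the max-information suffers a strict loss in *every* such metric and at every valid $\varepsilon>0$ (Theorem 3). The same holds for the min-entropy if the metric counts missing weight, as the trace and purified distances do.
- We show that the factor two of [1] holds for all these metrics, and that no smaller constant does. In trace distance this gives the radius $2\varepsilon+\delta$, where [1] yields a radius of order $\sqrt\varepsilon$.
- We show that the min-entropy suffers no loss in Bures distance, which gives its second-order expansion in that metric.

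Section II introduces the radii and Section III proves the three theorems. Section IV contains the examples and an application to state splitting.

## II. Definitions and basic properties

### A. Notation and metrics

All systems are finite-dimensional and $\log$ is binary. We write $\mathcal S_\circ$ for states, $\mathcal S_\bullet$ for sub-normalized states, and $X_+$ for the positive part of $X$. The *completion* of $\tau\in\mathcal S_\bullet$ is the state $\bar\tau=\tau\oplus(1-\operatorname{tr}\tau)$. The trace distance, fidelity and purified distance are
$$T(\rho,\tau)=\tfrac12\|\bar\rho-\bar\tau\|_1,\qquad F(\rho,\tau)=\big\|\sqrt{\bar\rho}\sqrt{\bar\tau}\big\|_1,\qquad P=\sqrt{1-F^2}.$$

As in [1], a *monotone metric* $\Delta$ is a real-valued metric on the sub-normalized states of each system such that $\Delta(\mathcal E(\rho),\mathcal E(\tau))\le\Delta(\rho,\tau)$ for all completely positive trace non-increasing maps $\mathcal E$. It is then invariant under isometries. The number $\Delta_0=\Delta(\rho,0)$ is the same for all states $\rho$, and we call $\varepsilon$ *valid* if $0<\varepsilon<\Delta_0$. We say that $\Delta$ *counts missing weight* if $\Delta(\rho,\tau)=\Delta(\bar\rho,\bar\tau)$ always holds.

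Taking the supremum over all systems, define
$$\omega(\gamma)=\sup\{\Delta(\rho,\tau):P(\rho,\tau)\le\gamma\}.$$
We call $\Delta$ *continuous* if $\omega(\gamma)\to0$ as $\gamma\to0$. By Uhlmann's theorem, every pair with $P\le\gamma$ is the image of two pure qubit states with $P\le\gamma$ under a trace non-increasing operation. Continuity on a single qubit is therefore enough.

### B. Smooth measures

For a state $\rho$ on $A_1\cdots A_kB$, let
$$I_{\max}^{\varepsilon}(A_1;\dots;A_k;B)_\rho=\inf\big\{\log\lambda:\ \tilde\rho\le\lambda\,\rho_{A_1}\otimes\dots\otimes\rho_{A_k}\otimes\sigma_B,\ \ \Delta(\rho,\tilde\rho)\le\varepsilon\big\},$$
where $\tilde\rho$ and $\sigma_B$ range over states. Dots on the $A_i$ add the constraints $\tilde\rho_{A_i}=\rho_{A_i}$. For a state on $AB$, let
$$H_{\min}^{\varepsilon}(B|A)_\rho=\sup\big\{-\log\lambda:\ \tilde\rho\le\lambda\,\rho_A\otimes1_B,\ \ \tilde\rho\in\mathcal S_\bullet,\ \ \Delta(\rho,\tilde\rho)\le\varepsilon\big\}.$$
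A dot on $A$ adds the constraint $\tilde\rho_A\le\rho_A$. We display the metric as a superscript when needed.

For $k=1$ these are the measures of [1], with labels chosen so that $A$ is always the fixed system. The case $k=2$ with trivial $B$ fixes both marginals, a variant raised in [1, Sec. III A].

### C. Smoothing radii

**Definition 1.** An *$\varepsilon$-triple* $(\rho,\tilde\rho,\Pi)$ consists of $\rho\in\mathcal S_\circ$, $\tilde\rho\in\mathcal S_\bullet$ and a projector $\Pi$, on any system, such that $\Pi\tilde\rho=\tilde\rho$ and $\Delta(\rho,\tilde\rho)\le\varepsilon$. It is *normalized* if $\operatorname{tr}\tilde\rho=1$. For a continuous monotone metric, set
$$r_\circ(\varepsilon)=\sup_{\text{normalized }\varepsilon\text{-triples}}\Delta\big(\bar\rho,\overline{\Pi\rho\Pi}\big),\qquad r_\bullet(\varepsilon)=\sup_{\varepsilon\text{-triples}}\ \min_{0\le\tau\le\Pi\rho\Pi}\Delta(\rho,\tau).$$

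Both functions measure how much a test disturbs $\rho$ when some nearby state passes it with certainty. Neither refers to an entropy or to a subsystem.

**Lemma 1.**

1. $r_\circ(\varepsilon)\le2\varepsilon$ and $r_\bullet(\varepsilon)\le2\varepsilon$.
2. If $\rho$ is a state and $0\le\tau\le\Pi\rho\Pi$, then $\Delta(\bar\rho,\bar\tau)\ge\Delta(\bar\rho,\overline{\Pi\rho\Pi})$.
3. If $\Delta$ counts missing weight, then $r_\bullet=r_\circ$.

*Proof.* The map $X\mapsto\Pi X\Pi$ fixes $\tilde\rho$, so $\Delta(\tilde\rho,\Pi\rho\Pi)\le\varepsilon$. The triangle inequality then bounds $r_\bullet$. For $r_\circ$, use the channel $X\mapsto\Pi X\Pi\oplus\operatorname{tr}[(1-\Pi)X]$ instead.

For the second claim we may assume $\operatorname{tr}\tau<1$. Consider the channel that tests for the added dimension and, on finding it, prepares $(\overline{\Pi\rho\Pi}-\tau\oplus0)/(1-\operatorname{tr}\tau)$. It fixes $\bar\rho$ and sends $\bar\tau$ to $\overline{\Pi\rho\Pi}$.

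If $\Delta$ counts missing weight, the second claim gives $r_\bullet\ge r_\circ$. Conversely, any $\varepsilon$-triple yields the normalized $\varepsilon$-triple $(\bar\rho,\overline{\tilde\rho},\Pi\oplus1)$. Hence $\Delta(\rho,\Pi\rho\Pi)\le r_\circ(\varepsilon)$. ∎

## III. Relation between partial and global smoothing

Throughout this section, $\Delta$ is a continuous monotone metric and $\varepsilon$ is valid.

### A. Achievability

**Theorem 1.** Let $\gamma\in(0,1]$ and $\eta=\omega(\gamma)$. For every state $\rho$,
$$I_{\max}^{\,r_\circ(\varepsilon+\eta)+\eta}(\dot A_1;\dots;\dot A_k;B)_\rho\le I_{\max}^{\varepsilon}(A_1;\dots;A_k;B)_\rho+4k\log\frac{24k}{\gamma^2},\tag{1}$$
$$H_{\min}^{\,r_\bullet(\varepsilon+\eta)+\eta}(B|\dot A)_\rho\ge H_{\min}^{\varepsilon}(B|A)_\rho-4\log\frac{24}{\gamma^2}.\tag{2}$$
In particular, both inequalities hold with the radius $2\varepsilon+3\eta$ on the left.

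The proof in [1] repairs the marginal of the smoothed state $\tilde\rho$ and controls the damage through purifications. A general metric offers no such control. We instead filter $\rho$ itself, using an operator that barely affects $\tilde\rho$. The difficulty is to make this filter respect all the marginals.

**Proposition 1.** Let $\rho$ be a state on $A_1\cdots A_kB$ and let $\nu\in(0,1]$. Suppose $0\le\tilde\rho\le\lambda\,\sigma_1\otimes\dots\otimes\sigma_k\otimes\sigma_B$, where $\lambda>0$ and the tensor factors are states. Then there are operators $0\le G\le1$ and $L=L_1\otimes\dots\otimes L_k\otimes1_B$, with $0\le L_i\le1$, such that
$$\operatorname{tr}[(1-G)\tilde\rho]\le\nu,\qquad\operatorname{tr}[(1-L^2)\,G\rho G]\le\nu.\tag{3}$$
Moreover, $\rho^*=LG\rho GL$ satisfies
$$\rho^*_{A_i}\le\rho_{A_i}\ \text{ for all }i,\qquad\rho^*\le\lambda\,(6k/\nu)^{4k-1}\,\rho_{A_1}\otimes\dots\otimes\rho_{A_k}\otimes\sigma_B.\tag{4}$$

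We use four known tools. The first is the geometric-mean filter $\mathsf G(X,Y)$ of Lemma 2 in the appendix. Regula, Lami and Datta [8] used it to sharpen a lemma of Datta and Renner [9] and to smooth disjoint marginals simultaneously. The others are the minimax approach to smoothing [7], Hayashi's pinching inequality [10], and Maurey's sampling argument [11].

*Proof.* Put $b=\lceil5k/\nu\rceil\le6k/\nu$ and $\sigma=\sigma_1\otimes\dots\otimes\sigma_k\otimes\sigma_B$.

*Step 1: a filter for fixed local tests.* Let $Z=(Z_1,\dots,Z_k)$, with $0\le Z_i\le1$ acting on $A_i$. Round the eigenvalues of $Z_i$ up to the set $\{1/b,2/b,\dots,1\}$ to obtain $Z_i'$. Let $\mathcal P$ be the pinching by the joint eigenspaces of the $Z_i'$.

There are at most $b^k$ such eigenspaces, so $\rho\le b^k\mathcal P(\rho)$. The pinched reference is still a product of states,
$$\sigma^Z:=\mathcal P(\sigma)=\sigma_1^Z\otimes\dots\otimes\sigma_k^Z\otimes\sigma_B.$$
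Define $G_Z=\mathsf G\big((\lambda/\nu)\sigma^Z,\mathcal P(\rho)\big)$, which commutes with every $Z_i'$. Lemma 2 gives
$$\operatorname{tr}[(1-G_Z)\tilde\rho]\le\operatorname{tr}[(1-G_Z^2)\mathcal P(\tilde\rho)]\le\lambda\operatorname{tr}[(1-G_Z^2)\sigma^Z]\le\nu,\tag{5}$$
$$G_Z\rho G_Z\le b^k\,G_Z\mathcal P(\rho)G_Z\le b^k(\lambda/\nu)\,\sigma^Z.\tag{6}$$
Since $G_ZZ_i'G_Z\le Z_i'$, we also have
$$\operatorname{tr}[Z_i\,G_Z\rho G_Z]\le\operatorname{tr}[Z_i'\rho]\le\operatorname{tr}[Z_i\rho]+1/b.\tag{7}$$

*Step 2: all tests at once.* Let $\mathcal K$ be the convex hull of the operators $G_Z\rho G_Z$. The function $(\kappa,Z)\mapsto\sum_i\operatorname{tr}[Z_i(\kappa-\rho)]$ is affine in each argument. By (7) and the minimax theorem, applied to the closure of $\mathcal K$,
$$\inf_{\kappa\in\mathcal K}\sum_i\operatorname{tr}(\kappa_{A_i}-\rho_{A_i})_+\le k/b.$$
So there is a random $Z$, taking finitely many values, for which $\kappa=\mathbb E[G_Z\rho G_Z]$ makes this sum at most $2k/b$. Put $G_0=\mathbb E[G_Z]$. Then $G_0\rho G_0\le\kappa$, because $\mathbb E[(G_Z-G_0)\rho(G_Z-G_0)]\ge0$.

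*Step 3: restoring a product reference.* Draw $n=b^2$ independent copies $Z^{(1)},\dots,Z^{(n)}$ and let $G=\frac1n\sum_jG_{Z^{(j)}}$. Then $\mathbb E\|(G-G_0)\sqrt\rho\|_2^2\le1/n$. Fix an outcome with $\|(G-G_0)\sqrt\rho\|_2\le1/b$, so that $\|G\rho G-G_0\rho G_0\|_1\le2/b$. The operators $Q_i=((G\rho G)_{A_i}-\rho_{A_i})_+$ then satisfy
$$\sum_i\operatorname{tr}Q_i\le4k/b.\tag{8}$$
Averaging (5) gives the first part of (3). Let $\sigma_i'$ be the average of the $n$ states $\sigma_i^{Z^{(j)}}$. Convexity and (6) give
$$G\rho G\le\frac1n\sum_jG_{Z^{(j)}}\rho\,G_{Z^{(j)}}\le b^k\,\frac\lambda\nu\,n^{k-1}\ \sigma_1'\otimes\dots\otimes\sigma_k'\otimes\sigma_B.\tag{9}$$

*Step 4: local corrections.* Set $L_i=\mathsf G(\rho_{A_i},Q_i+\sigma_i'/b)$. Since $(G\rho G)_{A_i}\le\rho_{A_i}+Q_i$, Lemma 2 gives
$$L_i(G\rho G)_{A_i}L_i\le\rho_{A_i},\qquad L_i\sigma_i'L_i\le b\,\rho_{A_i},\qquad\operatorname{tr}[(1-L_i^2)G\rho G]\le\operatorname{tr}Q_i+1/b.$$
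Contractions on the other systems cannot increase the marginal on $A_i$, so the first inequality gives $\rho^*_{A_i}\le\rho_{A_i}$. The second inequality and (9) give the rest of (4), because $b^{4k-2}/\nu\le b^{4k-1}$. Finally, $1-L^2\le\sum_i(1-L_i^2)$. The third inequality and (8) therefore bound the second quantity in (3) by $5k/b\le\nu$. ∎

*Proof of Theorem 1.* Put $\nu=\gamma^2/4$. Apply Proposition 1 to an optimizer $\tilde\rho$ of the globally smoothed measure. For the min-entropy take $\sigma_B=1_B/|B|$ and absorb $|B|$ into $\lambda$. We dilate $G$ by
$$V=\sqrt G\otimes|0\rangle+\sqrt{1-G}\otimes|1\rangle,\qquad\Pi=1\otimes|0\rangle\langle0|.$$
Then $V$ is an isometry and $V^\dagger\Pi V=G$. Write $\rho'=V\rho V^\dagger$, so that $V^\dagger(\Pi\rho'\Pi)V=G\rho G$.

*Min-entropy.* By (3) and Lemma 3, the operator $\tilde\rho'=\Pi V\tilde\rho V^\dagger\Pi$ is within purified distance $\gamma$ of $V\tilde\rho V^\dagger$. Hence $(\rho',\tilde\rho',\Pi)$ is an $(\varepsilon+\eta)$-triple. There is thus some $0\le\tau'\le\Pi\rho'\Pi$ with $\Delta(\rho',\tau')\le r_\bullet(\varepsilon+\eta)$.

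By monotonicity, $\tau=V^\dagger\tau'V$ is within the same distance of $\rho$. Also $\tau\le G\rho G$, so (3) and Lemma 3 give $P(\tau,L\tau L)\le\gamma$. Since $L\tau L\le\rho^*$, the bounds (4) show that $L\tau L$ is feasible and proves (2).

*Max-information.* Now $\tilde\rho$ is a state and $\lambda\ge1$. Let $\theta=(1-\nu)\rho^*$ and $t=1-\operatorname{tr}\theta\ge\nu$. Define the states
$$\chi=\bigotimes_{i=1}^k\frac{\rho_{A_i}-\theta_{A_i}}{t}\otimes\sigma_B,\qquad\hat\rho=\theta+t\chi.$$
Then $\hat\rho_{A_i}=\rho_{A_i}$ for all $i$. Since $t\chi\le\nu^{1-k}\rho_{A_1}\otimes\dots\otimes\rho_{A_k}\otimes\sigma_B$, we get
$$\hat\rho\le\lambda\,(6k/\nu)^{4k}\,\rho_{A_1}\otimes\dots\otimes\rho_{A_k}\otimes\sigma_B.$$

It remains to bound $\Delta(\rho,\hat\rho)$. The normalized projection of $V\tilde\rho V^\dagger$ onto $\Pi$ has fidelity $\sqrt{\operatorname{tr}G\tilde\rho}\ge\sqrt{1-\nu}$ with $V\tilde\rho V^\dagger$. Together with $\rho'$ and $\Pi$ it forms a normalized $(\varepsilon+\eta)$-triple, so
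$$\Delta\big(\overline{\rho'},\overline{\Pi\rho'\Pi}\big)\le r_\circ(\varepsilon+\eta).$$
Apply the channel that performs $V^\dagger(\cdot)V$ and replaces all remaining weight by $\chi$. This gives $\Delta(\rho,\xi)\le r_\circ(\varepsilon+\eta)$ for $\xi=G\rho G+(1-\operatorname{tr}G\rho G)\chi$.

The states $\xi$ and $\hat\rho$ arise from $\overline{G\rho G}$ and $\bar\theta$ by replacing the added dimension with $\chi$. Lemma 3 with $K=\sqrt{1-\nu}\,L$ therefore gives
$$P(\xi,\hat\rho)\le P(G\rho G,\theta)\le2\sqrt\nu=\gamma.$$
The triangle inequality proves (1). The last claim of the theorem follows from Lemma 1. ∎

### B. Converse

No smaller radius works, even for one marginal and with an arbitrary additive constant.

**Theorem 2.** If $0\le s<r_\circ(\varepsilon)$, there are states $\rho^N_{AB}$ with $|A|,|B|=O(N)$ such that
$$I_{\max}^{s}(\dot A;B)_{\rho^N}-I_{\max}^{\varepsilon}(A;B)_{\rho^N}\ge\log N-O(1).$$
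If $0\le s<r_\bullet(\varepsilon)$, the same holds for $H_{\min}^{\varepsilon}(B|A)-H_{\min}^{s}(B|\dot A)$. The implied constants depend only on $\Delta$, $\varepsilon$ and $s$.

Adding trivial systems extends the first statement to every $k$.

*Proof.* Choose an $\varepsilon$-triple $(\rho,\tilde\rho,\Pi)$ on a system $S$ whose value in Definition 1 is some $s'>s$. For the first statement choose it normalized.

We first arrange that $\tilde\rho\le\lambda\,\Pi\rho\Pi$ for some finite $\lambda$. Let $\Pi_1$ project onto the support of $\Pi\rho\Pi$ and put $\Pi_0=\Pi-\Pi_1$, so that $\Pi_0\rho=0$. We have $\Pi_1\ne0$. Otherwise, compressing to $1-\Pi$ would fix $\rho$ and annihilate $\tilde\rho$, giving $\Delta_0\le\varepsilon$. Take a state $\chi$ supported on $\Pi_1$. The channel
$$X\mapsto(1-\Pi_0)X(1-\Pi_0)+\operatorname{tr}[\Pi_0X]\,\chi$$
fixes $\rho$ and maps $\tilde\rho$ into the range of $\Pi_1$. We replace $\tilde\rho$ by its image.

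Next we make the part outside $\Pi$ highly entangled. Let $A=SA'$, where $A'$ and $B$ both have basis $|0\rangle,\dots,|N\rangle$. With $|\Phi\rangle=N^{-1/2}\sum_{j\ge1}|jj\rangle$ and $\Pi^\perp=1-\Pi$, define
$$W=\Pi\otimes|00\rangle_{A'B}+\Pi^\perp\otimes|\Phi\rangle_{A'B},\qquad\rho^N=W\rho W^\dagger.$$
The marginal on $A$ is
$$\rho^N_A=\Pi\rho\Pi\otimes|0\rangle\langle0|+\Pi^\perp\rho\Pi^\perp\otimes\frac1N\sum_{j\ge1}|j\rangle\langle j|.\tag{10}$$
The operator $W\tilde\rho W^\dagger$ is within $\varepsilon$ of $\rho^N$ and is at most $\lambda\,\rho^N_A\otimes|0\rangle\langle0|_B$. Hence $I_{\max}^\varepsilon(A;B)\le\log\lambda$ in the first case and $H_{\min}^\varepsilon(B|A)\ge-\log\lambda$ in the second, for all $N$.

Now let $\hat\rho$ be feasible for the partially smoothed measure at radius $s$, with constant $\Lambda$. In both cases
$$\hat\rho_A\le\rho_A^N,\qquad\hat\rho\le\Lambda\,\rho^N_A\otimes1_B.$$
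Put $\tau=W^\dagger\hat\rho W$ and $\tau_0=\Pi\tau\Pi$. By (10), these two constraints imply
$$\tau_0\le\Pi\,\langle0|\hat\rho_A|0\rangle_{A'}\,\Pi\le\Pi\rho\Pi,\qquad\operatorname{tr}[\Pi^\perp\tau]\le\Lambda/N.$$
Lemma 3 gives $P(\tau,\tau_0)\le\sqrt{2\Lambda/N}$.

For the min-entropy, apply $W^\dagger(\cdot)W$ to obtain
$$s\ge\Delta(\rho,\tau)\ge\Delta(\rho,\tau_0)-\omega\big(\sqrt{2\Lambda/N}\big)\ge s'-\omega\big(\sqrt{2\Lambda/N}\big).$$
For the max-information, apply the channel $X\mapsto W^\dagger XW\oplus\operatorname{tr}[(1-WW^\dagger)X]$. The same chain then holds for the completions, with Lemma 1(2) supplying its last step. By continuity, $\Lambda/N$ is bounded below by a positive constant. ∎

### C. A strict loss in every metric

**Theorem 3.** For every continuous monotone metric and every valid $\varepsilon$,
$$\varepsilon<r_\circ(\varepsilon)\le2\varepsilon.$$
Consequently, there is $s>\varepsilon$ for which $I_{\max}^s(\dot A;B)_\rho-I_{\max}^\varepsilon(A;B)_\rho$ is unbounded over states $\rho$. If $\Delta$ counts missing weight, the same holds for $H_{\min}^\varepsilon(B|A)_\rho-H_{\min}^s(B|\dot A)_\rho$.

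The proof projects two nearby states onto each other's supports in turn. For commuting states this process soon stops losing weight. For two distinct non-orthogonal pure states it never does.

*Proof.* By Lemma 1 and Theorem 2, only $r_\circ(\varepsilon)>\varepsilon$ needs proof. Suppose instead that $r_\circ(\varepsilon)\le\varepsilon$.

By continuity there are pure qubit states $\psi_0,\psi_1$ with $\Delta(\psi_0,\psi_1)\le\varepsilon$ and $c=\operatorname{tr}[\psi_0\psi_1]\in(0,1)$. Set $\psi_{j+2}=\psi_j$. Let $f_0,f_1,\dots$ be mutually orthogonal pure states that are also orthogonal to the qubit. Each step below uses only finitely many of them. Define
$$\alpha_j=c^j\psi_j+(1-c^j)f_j.$$
We claim that $\Delta(\alpha_j,\alpha_{j+1})\le\varepsilon$ for all $j\ge0$.

For $j=0$, use the normalized $\varepsilon$-triple $(\psi_0,\psi_1,\psi_1)$. The projected operator is $c\psi_1$, and its completion is $\alpha_1$ once the added dimension is named $f_1$.

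If the claim holds for $j$, then $(\alpha_{j+1},\alpha_j,\psi_j+f_j)$ is a normalized $\varepsilon$-triple, by the symmetry of $\Delta$. The projected operator is
$$(\psi_j+f_j)\,\alpha_{j+1}\,(\psi_j+f_j)=c^{j+2}\psi_{j+2}.$$
Its completion is $\alpha_{j+2}$, with the added dimension named $f_{j+2}$. So $\Delta(\alpha_{j+1},\alpha_{j+2})\le r_\circ(\varepsilon)\le\varepsilon$, which proves the claim.

Since $P(\alpha_j,f_j)=c^{j/2}$, it follows that
$$\Delta_0\le\Delta(f_j,f_{j+1})\le\varepsilon+2\,\omega(c^{j/2}).$$
Letting $j\to\infty$ contradicts the validity of $\varepsilon$. ∎

## IV. Examples

### A. Purified and trace distance

For a normalized $\varepsilon$-triple in purified distance, measuring $\Pi$ shows that $\operatorname{tr}\Pi\rho\ge1-\varepsilon^2$. Equality is attainable with $\tilde\rho\propto\Pi\rho\Pi$. Since $F(\rho,\Pi\rho\Pi)=\operatorname{tr}\Pi\rho$, both radii equal $\varepsilon\sqrt{2-\varepsilon^2}$. This agrees with the pure-state expansion of [2]. By Theorem 1, the same radius serves for any number of disjoint marginals.

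For the metric $P^a$ with $0<a\le1$, it follows that $r_\circ(\varepsilon)\le2^{a/2}\varepsilon$. The strict inequality in Theorem 3 therefore cannot be strengthened to a universal factor above one.

In trace distance $\omega(\gamma)\le\gamma$. Theorem 1 then gives the radius $2\varepsilon+\delta$ with additive term $O(k\log(k/\delta))$, while Theorem 3 rules out the radius $\varepsilon+o(1)$.

### B. A metric that needs the factor two

The following metric is modelled on the Lévy–Prokhorov metric and on approximate differential privacy:
$$\mathrm L(\rho,\tau)=\ell(\rho,\tau)+\ell(\tau,\rho),\qquad\ell(\rho,\tau)=\min\big\{t\ge0:\operatorname{tr}(e^{-t}\bar\rho-\bar\tau)_+\le t^2\big\}.$$

**Proposition 2.** $\mathrm L$ is a continuous monotone metric, and $r_\circ(\varepsilon)=r_\bullet(\varepsilon)=2\varepsilon-O(\varepsilon^2)$ as $\varepsilon\to0$.

*Proof.* Clearly $\ell(\rho,\tau)=0$ if and only if $\rho=\tau$. If $e^{-s}\bar\rho\le\bar\sigma+Q$ and $e^{-t}\bar\sigma\le\bar\tau+Q'$ with $Q,Q'\ge0$, then $e^{-s-t}\bar\rho\le\bar\tau+Q+Q'$. Since $s^2+t^2\le(s+t)^2$, the triangle inequality follows.

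A trace non-increasing operation extends to a channel on the completions, and channels do not increase $\operatorname{tr}(\cdot)_+$. This proves monotonicity. Continuity follows from $\ell\le\sqrt T$. The metric counts missing weight, so $r_\circ=r_\bullet$.

For small $u>0$ put $p=u^2e^u$, and take $\rho=\operatorname{diag}(1-p,p)$ and $\tilde\rho=\Pi=\operatorname{diag}(1,0)$. Then $\ell(\rho,\tilde\rho)=u$ and $\ell(\tilde\rho,\rho)\le-\ln(1-p)=O(u^2)$. On the other hand,
$$\bar\rho=\operatorname{diag}(1-p,p,0),\qquad\overline{\Pi\rho\Pi}=\operatorname{diag}(1-p,0,p)$$
are at distance $2u$. Hence $r_\circ(u+O(u^2))\ge2u$, and Lemma 1 gives the upper bound. ∎

By Theorem 2, the factor two cannot be replaced by any smaller constant for this metric.

### C. A lossless metric for the min-entropy

Consider the Bures distance without completion,
$$\mathrm B(\rho,\tau)^2=\operatorname{tr}\rho+\operatorname{tr}\tau-2\|\sqrt\rho\sqrt\tau\|_1.$$
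It is the least Euclidean distance between purifications. It is therefore a monotone metric, and $\omega(\gamma)\le\sqrt2\gamma$. It does not count missing weight.

**Proposition 3.** For $\mathrm B$ we have $r_\bullet(\varepsilon)\le\varepsilon$. Consequently, for $0<\varepsilon<1$ and every state with conditional information variance $V(B|A)>0$,
$$H_{\min}^{\varepsilon,\mathrm B}(B^n|\dot A^n)_{\rho^{\otimes n}}=nH(B|A)+\sqrt{nV(B|A)}\,\Phi^{-1}(\varepsilon^2)+o(\sqrt n),\tag{11}$$
where $\Phi$ is the standard normal distribution function.

*Proof.* Let $|\psi\rangle$ purify $\rho$. Among the vectors in the range of $\Pi$, the closest to $|\psi\rangle$ is $\Pi|\psi\rangle$. Hence $\mathrm B(\rho,\Pi\rho\Pi)\le\mathrm B(\rho,\tilde\rho)$ for every triple.

We next compare the global measures. If $P(\rho,\tilde\rho)\le\varepsilon$, then $\mathrm B(\rho,(1-\varepsilon^2)\tilde\rho)\le\varepsilon$. Conversely, suppose $\mathrm B(\rho,\tilde\rho)\le\varepsilon$ and put $t=\operatorname{tr}\tilde\rho$. Then $\sqrt t\ge1-\varepsilon$ and
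$$2\|\sqrt\rho\sqrt{\tilde\rho}\|_1\ge1-\varepsilon^2+t\ge2\sqrt{(1-\varepsilon^2)t},$$
so $P(\rho,\tilde\rho/t)\le\varepsilon$. Thus $H_{\min}^{\varepsilon,\mathrm B}(B|A)$ and $H_{\min}^{\varepsilon,P}(B|A)$ differ by at most $2\log\frac1{1-\varepsilon}$.

Tomamichel and Hayashi [12] proved that $H_{\min}^{\varepsilon,P}(B^n|A^n)$ has the expansion on the right of (11). By (2), the partially smoothed measure lies between $H_{\min}^{\varepsilon-\delta,\mathrm B}(B^n|A^n)-O_\delta(1)$ and $H_{\min}^{\varepsilon,\mathrm B}(B^n|A^n)$ for every small $\delta>0$. Let $n\to\infty$ and then $\delta\to0$. ∎

### D. Continuity and the additive term

*Continuity cannot be dropped.* Let $\Delta(\rho,\tau)=T(\rho,\tau)$ if $\bar\rho$ and $\bar\tau$ have the same support, and $T(\rho,\tau)+1$ otherwise. Channels preserve equality of supports, so this is a monotone metric.

Fix $0<\varepsilon<1$. Let $A$ and $B$ be classical and equal, taking the value $0$ with probability $1-\varepsilon$ and each of $1,\dots,N$ with probability $\varepsilon/N$. Lowering the latter probabilities to $\varepsilon/N^2$, and moving the remainder to $0$, preserves the support. This gives
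$$I_{\max}^\varepsilon(A;B)\le\log\Big(1+\frac1{1-\varepsilon}\Big).$$
Any state with the same support and the same marginal on $A$ dephases to the original distribution. Hence $I_{\max}^s(\dot A;B)=\log(N+1)$ for every $s<1$. The axioms of [1] alone therefore do not imply the equivalence.

*The additive term must grow with $k$.* Use the trace distance and a trivial system $B$. Let $k$ bits all equal $1$ with probability $\varepsilon\le1/2$, and all equal $0$ otherwise. Smoothing to the zero string shows that the global measure at radius $\varepsilon$ is at most $k$.

Measure a state within distance $3\varepsilon$ that has the correct marginals. The outcome has mean Hamming weight $k\varepsilon$ and is nonzero with probability at most $4\varepsilon$. Its weight therefore exceeds $k/8$ with probability at least $\varepsilon/2$. The product of the marginals gives this event probability at most $2^k\varepsilon^{k/8}$. The gap between the two measures is thus at least
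$$(k/8-1)\log(1/\varepsilon)-2k-1.$$
Theorem 1 with $\gamma=\varepsilon/3$ bounds the same gap by $4k\log(216k/\varepsilon^2)$. For $k\ge16$ and $\varepsilon\to0$, both bounds have order $k\log(1/\varepsilon)$.

### E. Quantum state splitting

Alice holds a purification of $\rho_A$ and shares entanglement with Bob. She sends one of $M$ classical messages, and Bob outputs a system $B$. Let $C^s$ be the least $\log M$ for which the output on $AB$ is within $\Delta$-distance $s$ of $\rho_{AB}$.

**Corollary 1.** Let $\Delta$ be a continuous monotone metric, let $\varepsilon$ be valid, and let $\gamma\in(0,1]$ and $\eta=\omega(\gamma)$. Then
$$C^{\,r_\circ(\varepsilon+\eta)+2\eta}\le I_{\max}^\varepsilon(A;B)_\rho+10\log(1/\gamma)+20.$$
For every $0\le s<r_\circ(\varepsilon)$, and in particular for $s=\varepsilon$, the difference $C^s-I_{\max}^\varepsilon(A;B)_\rho$ is unbounded over states.

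*Proof.* Suppose $\hat\rho_A=\rho_A$ and $\hat\rho\le\lambda\rho_A\otimes\sigma_B$. The convex-split protocol [13] produces $\hat\rho$ within purified distance $\gamma$ using $\lceil\lambda/\gamma^2\rceil$ messages. Combining this with (1) gives the first claim.

For the second, let $\tau$ be Bob's share of the entanglement and let $\mathcal D_m$ be his decoders. The sub-normalized states conditioned on the messages sum to $\rho_A\otimes\tau$. The output therefore has marginal $\rho_A$ and is at most $\rho_A\otimes\sum_m\mathcal D_m(\tau)$. Hence $C^s\ge I_{\max}^s(\dot A;B)$, and Theorems 2 and 3 apply. ∎

Whichever continuous monotone metric measures the error, the globally smoothed max-information at that error can underestimate the cost by an unbounded amount.

## V. Outlook

The states in Theorem 2 are not tensor powers. We do not know whether every continuous metric also forces the two max-informations apart at second order for some i.i.d. source.

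The additive term leaves room as well. For one marginal in purified distance, our coefficient of $\log(1/\gamma)$ is larger than the one in [1], and we have not determined the best value. Finally, Proposition 1 uses the fact that tests on disjoint systems commute. It says nothing about overlapping marginals.

## Appendix: Two auxiliary lemmas

**Lemma 2** (cf. [8])**.** For $X,Y\ge0$ let $S=X+Y$ and
$$\mathsf G(X,Y)=S^{-1/2}\big(S^{1/2}XS^{1/2}\big)^{1/2}S^{-1/2},$$
with inverses taken on the support of $S$. Then $\mathsf G=\mathsf G(X,Y)$ commutes with every Hermitian operator that commutes with $X$ and $Y$, and
$$0\le\mathsf G\le1,\qquad\mathsf G(X+Y)\mathsf G=X,\qquad\operatorname{tr}[(1-\mathsf G^2)(X+Y)]=\operatorname{tr}Y.$$

*Proof.* We have $S^{1/2}XS^{1/2}\le S^2$, so operator monotonicity of the square root gives $\mathsf G\le1$. The commutation property and the identity $\mathsf GS\mathsf G=X$ follow from the formula. Taking the trace of this identity gives the last claim. ∎

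**Lemma 3** (gentle measurement)**.** For $\tau\in\mathcal S_\bullet$ and $0\le K\le1$,
$$P(\tau,K\tau K)^2\le2\operatorname{tr}[(1-K)\tau]\le2\operatorname{tr}[(1-K^2)\tau].$$

*Proof.* We have $\|\sqrt\tau\sqrt{K\tau K}\|_1=\operatorname{tr}K\tau$ and $\operatorname{tr}K\tau K\le\operatorname{tr}\tau$. Hence $F(\tau,K\tau K)\ge\operatorname{tr}K\tau+1-\operatorname{tr}\tau$. Now use $P^2\le2(1-F)$. ∎
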